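\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pee}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\caK}{\mathcal K}
\newcommand{\caV}{\mathcal V}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

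\title{Concentration implies isoperimetry\\ for non-reversible diffusions with monotone drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a stationary probability measure of $\dd X_t=b(X_t)\dd t+\sqrt2\dd W_t$ on $\R^d$, where $b$ is locally Lipschitz and monotone: $\langle b(x)-b(y),x-y\rangle\le0$. The drift need not be a gradient, and $\mu$ need not be log-concave. We prove that a single quantile of the concentration function of $\mu$ determines its Cheeger constant, its Poincar\'e constant and the $L^2$ relaxation time, up to universal factors. In the same sense, the Gaussian concentration bound is equivalent to the logarithmic Sobolev inequality and to Gaussian isoperimetry. Thus E.~Milman's equivalence between concentration and isoperimetry holds for these diffusions without reversibility. In particular, the existence of $\mu$ is enough to imply a Poincar\'e inequality and exponential ergodicity.

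For time-dependent monotone drifts, we bound the Cheeger constant at time $t$ in terms of the initial one and of the concentration of the laws up to time $t$. The stationary inequalities extend to iterations of a $1$-Lipschitz map with Gaussian noise. With model-dependent constants, they also extend to diffusions with additive noise whose flow is Lipschitz uniformly in time, under ellipticity or a Kalman-type condition. The proof rests on an elementary Lyapunov inequality for the distance to a moving set.

\medskip
\noindent{\scriptsize\textbf{Key-words:} non-reversible diffusions, non-equilibrium steady states, monotone drift, coupling, Gaussian concentration bound, Cheeger inequality, Poincar\'e inequality, logarithmic Sobolev inequality, Langevin algorithm.}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

{\em Background.}
Isoperimetric inequalities imply Poincar\'e and logarithmic Sobolev inequalities, and these imply concentration of measure \cite{ledoux,bgl}. The converse implications are false in general, since concentration does not see a bottleneck in front of a set of small mass. A fundamental theorem of E.~Milman \cite{mil09,mil10} says that they are true for log-concave measures, with constants independent of the dimension. Even an arbitrarily slow uniform decay of the tails of Lipschitz functions then gives Cheeger's inequality. This is why the spectral gap of a log-concave measure can be estimated by testing Lipschitz functions only, as is done in the work on the Kannan--Lov\'asz--Simonovits problem \cite{kls,kl}.

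In dynamical terms, Milman's theorem is about equilibrium: it concerns the reversible measure of a diffusion whose drift is minus the gradient of a convex function. Out of equilibrium the stationary measure has no formula, and one has to work from the dynamics. Chazottes, Collet and Redig \cite{ccr} did so for the Gaussian concentration bound (GCB). They showed that if two copies of the process can be coupled so that their distance is multiplied by at most $\gamma(t)$, then the stationary measure satisfies GCB with a constant proportional to $\int_0^\infty\gamma(t)^2\dd t$. Reversibility plays no role there. In the present paper $\gamma$ is only assumed to be {\em bounded}. This is the non-reversible counterpart of convexity, as opposed to uniform convexity.

\smallskip
{\em Diffusions with a monotone drift.}
Consider
\begin{equation}\label{sde0}
\dd X_t=b(X_t)\dd t+\sqrt2\dd W_t,\qquad \langle b(x)-b(y),x-y\rangle\le-\kappa\|x-y\|^2 .
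\end{equation}
For $\kappa>0$, the constant found in \cite[Section 4.4]{ccr} for the stationary measure is $1/(2\kappa)$. We call $b$ {\em monotone} if \eqref{sde0} holds with $\kappa=0$. A simple example is the damped oscillator
\begin{equation}\label{osc}
b(x_1,x_2)=\big(x_2,\,-x_1-g(x_2)\big)
\end{equation}
with a non-decreasing friction $g$. For $g(s)=s$ the stationary measure is Gaussian, and the top eigenvalue of its covariance governs both its concentration and its isoperimetry. For $g=\tanh$ there is still a stationary measure, but it is not explicit and GCB fails. Nor can one count on log-concavity: we shall exhibit a drift with $\kappa>0$ whose stationary density has two global maxima.

We prove that Milman's theorem holds all the same. Let $\mu$ be stationary for a monotone drift. Let $R$ be the smallest radius such that the $R$-neighbourhood of every set of measure at least $1/2$ has measure at least $0.99$. Then the boundary measure of every Borel set satisfies
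\begin{equation}\label{headline}
\mu^+(A)\ge\frac cR\,\min\{\mu(A),1-\mu(A)\}
\end{equation}
with a universal $c>0$. The Poincar\'e constant and the relaxation time are of order $R^2$, and the best GCB constant is of the order of the logarithmic Sobolev constant (Theorem \ref{thm:main}). Note that $R$ is finite for every probability measure. So the diffusion either has no stationary probability measure, or it is exponentially ergodic.

There is also a version of \eqref{headline} along the evolution, for monotone drifts that may depend on time (Theorem \ref{thm:time}). It is not contained in Milman's theorem even for gradient drifts, because log-concavity is in general not preserved in time \cite{kolesnikov}.

The key step is the passage from one value of the concentration function to exponential tails. We show that for every set $A$ of measure at least $1/2$ there is {\em another} set $B$ of measure at least $1/2$ such that
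\begin{equation}\label{idea}
\E_x\, d(X_s,A)\le \max\big\{2R,\ d(x,B)-2R\big\}\quad\text{for all }x,\qquad s=2R^2 .
\end{equation}
Near $B$ this comes from stationarity and the smoothing effect of the noise. The coupling then carries the gain to points arbitrarily far away. Inequality \eqref{idea} is a Foster--Lyapunov condition in which the target changes at each step. It can be iterated because $B$ satisfies the same assumption as $A$.

\smallskip
{\em Related results.}
Milman's proofs \cite{mil09,mil10,mil11} rely on isoperimetric minimizers, notably through the concavity of the isoperimetric profile. They use the convexity of minus the logarithm of the density, which is what we lack. Ledoux \cite{led11} gave semigroup proofs for measures with fast decaying tails, building on Wang's Harnack inequality \cite{wang97}. Gozlan, Roberto and Samson \cite{grs} gave transport proofs that start from exponential or Gaussian concentration. M\"unch \cite{munch} treated reversible Markov chains of non-negative Ollivier curvature. Our second step, from tails to isoperimetry, adapts Ledoux's method, using the local isoperimetric inequalities of Bakry and Ledoux \cite{bl}. To our knowledge the first step, \eqref{idea}, is new. In the reversible case it yields a short proof of Milman's theorem that uses no geometric measure theory.

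For non-reversible diffusions, functional inequalities under \eqref{sde0} are classical at finite times, and in the stationary state when $\kappa>0$; see \cite{cg}. Beyond that case they have been obtained under uniform dissipativity at infinity or at large distances, or by perturbation of an explicit measure \cite{wang20,monm,mw,mrw}. These works allow local expansion, but they need strict contraction far away, and they concern measures with Gaussian tails. We assume no strict contraction anywhere.

\smallskip
{\em Organization.}
Section \ref{sec:setting} contains the definitions and the main theorems. In Section \ref{sec:general} we prove a general result for Markov semigroups on a length space. In Section \ref{sec:coupling} we check its hypotheses by coupling and deduce the stationary theorems. Section \ref{sec:time} deals with the time evolution. Section \ref{sec:appl} gives two criteria for the Poincar\'e inequality, and examples.

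\section{Setting and main results}\label{sec:setting}

\subsection{Concentration and isoperimetry: definitions}

Let $(\Omega,d)$ be a complete separable metric space; $\R^d$ carries the Euclidean norm $\|\cdot\|$ unless we say otherwise. We write $d_A=d(\cdot,A)$ and $A_r=\{d_A\le r\}$. For a function $f$, $\lip(f)$ is its Lipschitz constant and $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/d(x,y)$. We denote by $\varphi$ and $\Phi$ the density and the distribution function of a standard normal variable $Z$. The letters $c,C$ stand for positive universal constants, unless a dependence is stated.

\begin{definition}[Concentration]
The concentration function of a Borel probability measure $\nu$ is
\[
\caK_\nu(r)=\sup\big\{\nu(d_A>r):\ \nu(A)\ge1/2\big\}.
\]
We set $R(\nu)=\inf\{r>0:\caK_\nu(r)\le1/100\}$ and $\caV(\nu)=\sup\Var_\nu(f)$, the supremum being over bounded $1$-Lipschitz functions. The GCB constant $D(\nu)\in[0,\infty]$ is the least $D$ such that $\log\nu(\e^{f-\nu(f)})\le D\lip(f)^2$ for all Lipschitz $f$.
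\end{definition}

A set of measure at least $1/2$ meets every ball of measure greater than $1/2$. Hence $\caK_\nu(r)\to0$ as $r\to\infty$, and $R(\nu)$ is always finite.

\begin{definition}[Isoperimetric and functional inequalities]
For a Borel set $A$ let
\[
\nu^+(A)=\liminf_{r\downarrow0}\frac{\nu(A_r)-\nu(A)}r,\qquad q=q_\nu(A)=\min\{\nu(A),1-\nu(A)\}.
\]
The Cheeger constant $h(\nu)$ and the Gaussian isoperimetric constant $G(\nu)$ are the best constants in
\[
\nu^+(A)\ge h\,q,\qquad \nu^+(A)\ge q\sqrt{\log(1/q)/G}\,,
\]
for all $A$ with $q>0$. Thus $h=\infty$ for a Dirac mass. The constants $\CP(\nu)$ and $\CLS(\nu)$ are the best ones in
\[
\Var_\nu(f)\le\CP\,\nu(|\nabla f|^2),\qquad \Ent_\nu(f^2)\le2\CLS\,\nu(|\nabla f|^2),
\]
for all bounded Lipschitz $f$.
\end{definition}

We use the following classical facts. Testing the definitions on $d_A\wedge r$ and on $\pm\lambda d_A$ gives
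\begin{equation}\label{tails}
\caK_\nu(r)\le 2\caV(\nu)/r^2,\qquad \caK_\nu(r)\le2\e^{-r^2/(8D(\nu))}.
\end{equation}
By the co-area inequality \cite{bh}, a bounded Lipschitz $f$ with median $m_f$ satisfies
\begin{equation}\label{coarea}
h(\nu)\,\nu(|f-m_f|)\le\nu(|\nabla f|).
\end{equation}
On $\R^d$ we have the two chains of inequalities
\begin{equation}\label{chains}
\frac{R^2}{200}\le\caV\le\CP\le\frac4{h^2},\qquad\qquad 2D\le\CLS\le C\,G.
\end{equation}
The first ends with Cheeger's inequality. The second consists of Herbst's argument and of the passage from Gaussian isoperimetry to the logarithmic Sobolev inequality. See \cite{bh,bl,ledoux,mil10}.

\subsection{The processes}\label{sec:processes}

We consider
\begin{equation}\label{sde}
\dd X_t=b(X_t)\dd t+\sigma\dd W_t
\end{equation}
on $\R^d$, where $\sigma$ is a constant non-zero matrix. We always assume that $b$ is locally Lipschitz and that $\langle b(x)-b(y),x-y\rangle\le L\|x-y\|^2$ for some $L\ge0$. This ensures global existence; $L$ enters none of our constants. We write $X^x_t$ for the solution started at $x$, and $S_t$ for both the semigroup and its kernel.

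The following is the case of a constant rate in the coupling condition of \cite{ccr}, for the synchronous coupling.

\begin{definition}\label{def:rate}
The diffusion has {\em bounded rate $M\ge1$} if, for all $x,y$ and $t\ge0$, solutions driven by the same Brownian motion satisfy $\|X^x_t-X^y_t\|\le M\|x-y\|$ almost surely.
\end{definition}

A monotone drift gives $M=1$. On the noise we make one of two assumptions.
\begin{itemize}
\item[(N1)] $\sigma$ is an invertible $d\times d$ matrix.
\item[(N2)] $b(x)=Bx+\sigma g(x)$, where $g$ is Lipschitz and the matrix $B$ satisfies Kalman's condition: the columns of $\sigma,B\sigma,\dots,B^{d-1}\sigma$ span $\R^d$.
\end{itemize}

We address three questions.
\begin{itemize}
\item[(Q1)] Can the chains \eqref{chains} be reversed for the stationary measure of a monotone drift?
\item[(Q2)] Can they be reversed along the time evolution?
\item[(Q3)] Does the answer persist for a bounded rate, for degenerate noise, and in discrete time?
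\end{itemize}

\subsection{Main results}

For a stationary probability measure $\mu$, let $\trel$ be the infimum of the times $t$ such that $\Var_\mu(S_tf)\le\frac12\Var_\mu(f)$ for all bounded $f$.

\begin{theorem}\label{thm:main}
Let $b$ be monotone, let $\sigma=\sqrt2\,I_d$, and let $\mu$ be a stationary probability measure of \eqref{sde}.
\begin{enumerate}
\item Suppose that $\caK_\mu(r)\le\epsilon$, where $r>0$ and $0<\epsilon\le1/100$. Then $\caK_\mu(u)\le\epsilon^{u/(48r)}$ for all $u\ge24r$, and for every Borel set $A$, with $q=q_\mu(A)$,
\[
\mu^+(A)\ge\frac cr\,q\,\log\frac1{\max\{q,\epsilon\}}\,.
\]
\item The five quantities
\[
R(\mu)^2,\qquad\caV(\mu),\qquad\CP(\mu),\qquad h(\mu)^{-2},\qquad\trel
\]
are finite and agree up to universal factors.
\item The three quantities $D(\mu)$, $\CLS(\mu)$, $G(\mu)$, which may be infinite, agree up to universal factors.
\item If the ball of radius $r_x$ around $x$ has measure at least $1/2$, then for all $t>0$
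\[
\sup_A|S_t(x,A)-\mu(A)|\le2\exp\Big(\frac{r_x^2}t-\frac t{18\,\CP(\mu)}\Big).
\]
\end{enumerate}
\end{theorem}

By part 2, all monotone drifts with the same stationary measure have the same relaxation time, up to a universal factor. The next theorem answers (Q2).

\begin{theorem}\label{thm:time}
Let $b(t,x)$ be continuous, locally Lipschitz in $x$ locally uniformly in $t$, and monotone in $x$ for each $t$. Let $\mu_t$ be the law at time $t$ of a solution of $\dd X_t=b(t,X_t)\dd t+\sqrt2\dd W_t$. Then for all $t>0$
\[
\frac1{h(\mu_t)}\le C\Big(\frac1{h(\mu_0)}+\sup_{0\le s\le t}R(\mu_s)\Big).
\]
If $\mu_0$ is a Dirac mass, then also $G(\mu_t)\le C\sup_{0\le s\le t}D(\mu_s)$.
\end{theorem}

For instance, if the process starts from a point and the family $(\mu_t)_{t\ge0}$ is tight, then $\sup_t\CP(\mu_t)<\infty$. The last two theorems answer (Q3).

\begin{theorem}\label{thm:rate}
Assume that \eqref{sde} has bounded rate $M$, satisfies \textup{(N1)} or \textup{(N2)}, and has a stationary probability measure $\mu$. Then $h(\mu)>0$, and the convergence to $\mu$ is exponential, both in $L^2(\mu)$ and in total variation from every point. Under \textup{(N1)},
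\[
h(\mu)^{-2}\le C\,\caV(\mu),\qquad G(\mu)\le C\,D(\mu),
\]
where $C$ depends only on $M$ and $\|\sigma\|\,\|\sigma^{-1}\|$ (operator norms). Under \textup{(N2)} these bounds hold with $\caV(\mu)+1$ and $D(\mu)+1$ on the right, and $C$ depends only on $M,B,\sigma$ and $\lip(g)$.
\end{theorem}

\begin{theorem}\label{thm:discrete}
Let $T:\R^d\to\R^d$ be $1$-Lipschitz, let $\eta>0$, and let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors. Every stationary probability measure $\mu$ of the chain
\begin{equation}\label{chain}
X_{j+1}=T(X_j)+\sqrt{2\eta}\,Z_{j+1}
\end{equation}
satisfies $h(\mu)\ge c/R(\mu)$ and $G(\mu)\le C\,D(\mu)$, with universal constants.
\end{theorem}

\begin{remark}
Monotonicity cannot be relaxed to a small rate of expansion. For $0<\delta\le1/2$, let $b$ be the odd function on $\R$ equal to $-x$ on $[0,1]$ and to $-1/(1+\delta(x-1))$ for $x>1$. Then $b'\le\delta$. For $|x|>1$ the stationary density is proportional to $(1+\delta(|x|-1))^{-1/\delta}$. So $R(\mu)$ is bounded uniformly in $\delta$, while $\CP(\mu)=\infty$.
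\end{remark}

\section{From weak concentration to isoperimetry}\label{sec:general}

\subsection{Kernels of Gaussian type}

\begin{definition}
Let $w>0$ and $\theta\ge1$. A Markov kernel $P$ on $(\Omega,d)$ is {\em of Gaussian type, with width $w$ and distortion $\theta$}, if for all Borel sets $A$, all $x,y\in\Omega$ and all $r>0$
\begin{align}
P(x,A_r)&\ge\Phi\Big(\Phi^{-1}\big(P(x,A)\big)+\frac rw\Big),\tag{G1}\label{G1}\\
P(y,A)&\le\Phi\Big(\Phi^{-1}\big(P(x,A)\big)+\frac{\theta\, d(x,y)}w\Big).\tag{G2}\label{G2}
\end{align}
It is {\em non-expanding} if $\lip(Pf)\le\lip(f)$ for every Lipschitz function $f$.
\end{definition}

The model is $P(x,\cdot)=\mathcal N(x,w^2I_d)$, with $\theta=1$. For diffusion semigroups under a curvature bound, such inequalities go back to \cite{bl}; see also \cite{bgl15}. We record two standard consequences, proved in Appendix \ref{app}. The first shows in particular that $Pf$ is defined for Lipschitz $f$.

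\begin{lemma}\label{lem:standard}
Let $P$ be of Gaussian type, with width $w$ and distortion $\theta$.
\begin{itemize}
\item[\textup{(a)}] If $\lip(f)\le1$, then $P(\e^{\lambda f})\le\exp(\lambda Pf+\lambda^2w^2/2)$ for all $\lambda\in\R$, and $P(f^2)-(Pf)^2\le w^2$.
\item[\textup{(b)}] The measure $P(y,\cdot)$ has a density with respect to $P(x,\cdot)$, whose second moment is at most $\exp(\theta^2d(x,y)^2/w^2)$. For bounded measurable $f$, the function $Pf$ is Lipschitz and
\[
|\nabla Pf|^2\le\frac{\theta^2}{w^2}\big(P(f^2)-(Pf)^2\big).
\]
\end{itemize}
\end{lemma}

\subsection{A general result}

In this subsection $(\Omega,d)$ is a complete separable {\em length} space: the distance between two points is the infimum of the lengths of the paths joining them. The set of times $\T$ is either $(0,\infty)$, in which case we put $\tau=0$, or $\{\tau,2\tau,\dots\}$ with $\tau>0$. We set
\[
\epsilon_\theta=\tfrac12\Phi(-2\theta),
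\]
and note that $\epsilon_1>1/100$.

\begin{theorem}\label{thm:general}
Let $(S_t)_{t\in\T}$ be a Markov semigroup with an invariant probability measure $\mu$. Assume that, for some $\alpha>0$ and $\theta\ge1$, each $S_t$ is non-expanding and of Gaussian type, with width $\alpha\sqrt t$ and distortion $\theta$. Let $r,p>0$ satisfy
\[
\caK_\mu(r)\le\e^{-p}\le\epsilon_\theta,\qquad r\ge\alpha\sqrt{\tau p}\,.
\]
Then
\begin{equation}\label{exptail}
\caK_\mu(u)\le\exp\Big(-\frac{p\,u}{48\,\theta^2r}\Big)\qquad\text{for all }u\ge24r,
\end{equation}
and every Borel set $A$ with $q=q_\mu(A)>0$ satisfies
\begin{equation}\label{iso}
\mu^+(A)\ge\frac c{\theta^3\,r}\;q\,\min\{p,\log(1/q)\}.
\end{equation}
\end{theorem}

The proof uses two lemmas. We state them for a single kernel and a measure $\nu$ that need not be invariant, since this form is needed in Section \ref{sec:time}. The first is the Lyapunov inequality \eqref{idea}.

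\begin{lemma}\label{lem:drift}
Let $P$ be non-expanding and of Gaussian type, with width $w$ and distortion $\theta$. Let $m\ge2$ and $\rho=mw$. Let $\nu$ be a probability measure such that
\[
\caK_{\nu P}(\rho/4)\le\tfrac12\Phi(-\theta m).
\]
Then for every Borel set $A$ with $\nu P(A)\ge1/2$ there is a Borel set $B$ with $\nu(B)\ge1/2$ such that, everywhere on $\Omega$,
\begin{equation}\label{drift}
P(d_A)\le\frac\rho2+(d_B-\rho)_+\,.
\end{equation}
Consequently, for $0<\lambda\le m/(2w)$,
\begin{equation}\label{lyap}
P\big(\e^{\lambda d_A}\big)\le\e^{3\lambda\rho/4}+\e^{-\lambda\rho/4}\,\e^{\lambda d_B}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E=\{d_A>\rho/4\}$ and
\[
B=\{x:\ P(x,E)\le\Phi(-\theta m)\}.
\]
Since $\int P(x,E)\dd\nu(x)\le\frac12\Phi(-\theta m)$, Markov's inequality gives $\nu(B)\ge1/2$.

Suppose first that $d_B(y)\le\rho$. Applying \eqref{G2} and taking the infimum over $x\in B$, we get
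\[
P(y,E)\le\Phi(-\theta m+\theta\rho/w)=1/2.
\]
Thus $P(y,A_{\rho/4})\ge1/2$, and \eqref{G1} gives $P(y,\{d_A>\rho/4+u\})\le\Phi(-u/w)$ for $u>0$. We integrate over $u$ and use $w\le\rho/2$:
\begin{equation}\label{near}
P(d_A)(y)\le\frac\rho4+\frac w{\sqrt{2\pi}}\le\frac\rho2\,.
\end{equation}

Suppose now that $d_B(y)>\rho$. Given $\delta>0$, take a path from a point of $B$ to $y$ of length at most $d_B(y)+\delta$. Let $z$ be its point at arc length $\rho$. Then $d_B(z)\le\rho$ and $d(z,y)\le d_B(y)+\delta-\rho$. The function $P(d_A)$ is $1$-Lipschitz, so \eqref{near} at $z$ gives
\[
P(d_A)(y)\le\frac\rho2+d_B(y)+\delta-\rho.
\]
Letting $\delta\downarrow0$ proves \eqref{drift}.

For $\lambda\le m/(2w)$ we have $\lambda^2w^2/2\le\lambda\rho/4$. By Lemma \ref{lem:standard}(a) and \eqref{drift},
\[
P\big(\e^{\lambda d_A}\big)\le\e^{3\lambda\rho/4}\,\e^{\lambda(d_B-\rho)_+}\le\e^{3\lambda\rho/4}\big(1+\e^{-\lambda\rho}\e^{\lambda d_B}\big),
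\]
which is \eqref{lyap}.
\end{proof}

The second lemma bounds the boundary measure under $\nu P$ by means of information on $\nu$. Part (b) is only used in Section \ref{sec:time}.

\begin{lemma}\label{lem:iso}
Let $P$ be of Gaussian type, with width $w$ and distortion $\theta$, and let $\nu$ be a probability measure. Let $A$ be a Borel set with $q=q_{\nu P}(A)>0$, and put $n=\log(1/q)$.
\begin{itemize}
\item[\textup{(a)}] If $\caK_\nu(u)\le q/2$ and $w\ge4\theta u/\sqrt n$, then $(\nu P)^+(A)\ge c\,q\sqrt n/w$.
\item[\textup{(b)}] In all cases, $(\nu P)^+(A)\ge c\,q\min\{h(\nu)/\theta,\ \sqrt n/w\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F=\Phi^{-1}(P(\cdot,A))$. By \eqref{G2}, if $P(\cdot,A)$ equals $0$ or $1$ at one point then it does so everywhere, which $q>0$ excludes. Hence $F$ is finite, and $\lip(F)\le\theta/w$. Integrating \eqref{G1} gives
\[
\nu P(A_r)-\nu P(A)\ge\nu\big(\Phi(F+r/w)-\Phi(F)\big),
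\]
and therefore
\begin{equation}\label{perim}
(\nu P)^+(A)\ge\frac1w\,\nu\big(\varphi(F)\big).
\end{equation}
The right-hand side does not change when $F$ is replaced by $-F$. In bounding it we may thus assume that $\nu(\Phi(F))=q$.

(a) Let $F_0$ be a median of $F$ and let $\delta=\sqrt n/4$, so that $\lip(F)\,u\le\delta$. Applying the concentration bound to the sets $\{F\le F_0\}$ and $\{F\ge F_0\}$ gives
\[
\nu(F>F_0+\delta)\le q/2,\qquad\nu(F<F_0-\delta)\le q/2\le1/4.
\]
The second inequality implies $q\ge\frac34\Phi(F_0-\delta)$, so that
\[
F_0+\delta\le z_q:=\Phi^{-1}(4q/3)+\sqrt n/2.
\]
The function $H=\varphi/\Phi$ is decreasing. By the first inequality,
\[
\nu\big(\varphi(F)\big)\ge H(z_q)\,\nu\big(\Phi(F)\1_{\{F\le z_q\}}\big)\ge H(z_q)\,\frac q2\,.
\]
The ratio $H(z_q)/\sqrt n$ is a positive continuous function of $q\in(0,1/2]$. It tends to $\sqrt2-1/2$ as $q\to0$, because $\Phi^{-1}(4q/3)\sim-\sqrt{2n}$ and $H(z)\sim|z|$ as $z\to-\infty$. So it is bounded below, and (a) follows from \eqref{perim}.

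(b) Let $f=\Phi(F)$, so that $|\nabla f|\le\theta\varphi(F)/w$. If $\nu(|f-q|)\ge q/4$, then $\nu(|f-m_f|)\ge q/8$. In that case \eqref{coarea} and \eqref{perim} give $(\nu P)^+(A)\ge h(\nu)q/(8\theta)$.

Otherwise, by Markov's inequality, $f\in[q/2,3q/2]\subset[q/2,1-q/2]$ on a set of measure at least $1/2$. On this set $\varphi(F)\ge\varphi(\Phi^{-1}(q/2))\ge c\,q\sqrt n$, and we conclude by \eqref{perim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Define $m\ge2$ by $\frac12\Phi(-\theta m)=\e^{-p}$. For $z\ge2$ we have $\e^{-2z^2}\le\frac12\varphi(z+1)\le\frac12\Phi(-z)\le\e^{-z^2/2}$. Hence
\begin{equation}\label{mp}
\frac p{2\theta^2}\le m^2\le2p.
\end{equation}
Let $s$ be the least element of $\T$ such that $w:=\alpha\sqrt s\ge4r/m$. Then
\[
w\le\frac{4r}m+\alpha\sqrt\tau\le\frac{4r}m+\frac r{\sqrt p}\le\frac{6r}m\,.
\]
Since $\rho=mw\ge4r$, Lemma \ref{lem:drift} applies to $P=S_s$ and $\nu=\mu$. We take $\lambda=m/(2w)$, so that $\lambda\rho=m^2/2$ and $\lambda\ge m^2/(12r)$.

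Let $\mu(A)\ge1/2$. Put $A^0=A$, and let $A^{k+1}$ be the set that Lemma \ref{lem:drift} associates with $A^k$. Iterating \eqref{lyap}, we get
\[
S_{ks}\big(\e^{\lambda d_A}\big)\le\frac{\e^{3m^2/8}}{1-\e^{-m^2/8}}+f_k\le\e^{m^2}+f_k,\qquad f_k=\e^{-km^2/8}\,\e^{\lambda d_{A^k}}.
\]
Fix a ball of measure greater than $1/2$, with centre $x_*$ and radius $r_*$. Every $A^k$ meets it, so $d_{A^k}\le d(\cdot,x_*)+r_*$, and $f_k\to0$ pointwise. For $N>0$, invariance gives
\[
\mu\big(\e^{\lambda d_A}\wedge N\big)=\mu\big(S_{ks}(\e^{\lambda d_A}\wedge N)\big)\le\e^{m^2}+\mu(f_k\wedge N).
\]
We let $k\to\infty$ and then $N\to\infty$, and obtain $\mu(\e^{\lambda d_A})\le\e^{m^2}$. No moment of $\mu$ had to be assumed. For $u\ge24r$ it follows that
\[
\caK_\mu(u)\le\exp\Big(m^2-\frac{m^2u}{12r}\Big)\le\exp\Big(-\frac{m^2u}{24r}\Big).
\]
With \eqref{mp}, this proves \eqref{exptail}.

Now let $q=q_\mu(A)>0$, $n=\log(1/q)$ and $u=96\,\theta^2r\max\{1,n/p\}$. By \eqref{exptail}, $\caK_\mu(u)\le q^2\le q/2$. Let $t$ be the least element of $\T$ with $\alpha\sqrt t\ge4\theta u/\sqrt n$. Since $\alpha\sqrt\tau\le r/\sqrt p\le u/\sqrt n$, we have $\alpha\sqrt t\le5\theta u/\sqrt n$. Lemma \ref{lem:iso}(a), with $P=S_t$ and $\nu=\mu$, gives
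\[
\mu^+(A)\ge\frac{c\,q\,n}{5\theta u}=\frac{c\,q\min\{n,p\}}{480\,\theta^3r}\,.\qedhere
\]
\end{proof}

\subsection{Convergence to the stationary measure}

\begin{proposition}\label{prop:conv}
Let $\mu$ be invariant for $(S_t)_{t\in\T}$, with $\CP=\CP(\mu)<\infty$. Assume that each $S_t$ is of Gaussian type, with width $\alpha\sqrt t$ and distortion $\theta$. Then for bounded $f$ and $t\in\T$
\begin{equation}\label{L2}
\Var_\mu(S_tf)\le\frac{\theta^2\CP}{\theta^2\CP+\alpha^2t}\,\Var_\mu(f).
\end{equation}
Let $t_0\in\T$ satisfy $t_0\ge3\theta^2\CP/\alpha^2$, and let the ball of radius $r_x$ around $x$ have measure at least $1/2$. Then for $t\ge2t_0$
\begin{equation}\label{TV}
\sup_A|S_t(x,A)-\mu(A)|\le2\exp\Big(\frac{2\theta^2r_x^2}{\alpha^2t}-\frac t{12\,t_0}\Big).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:standard}(b) and invariance,
\[
\Var_\mu(S_tf)\le\CP\,\mu(|\nabla S_tf|^2)\le\frac{\theta^2\CP}{\alpha^2t}\big(\Var_\mu(f)-\Var_\mu(S_tf)\big),
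\]
which is \eqref{L2}. In particular $S_{t_0}$ divides variances by at least $4$.

Let $k=\lfloor t/(2t_0)\rfloor$ and $s=kt_0\ge t/4$. Put $f=S_s\1_A-\mu(A)$ and $E=\{|f|>2^{-k/2}\}$. Then $\mu(f^2)\le4^{-k-1}$, so $\mu(E)\le2^{-k}/4$. The set of $y$ with $S_s(y,E)\le2^{-k}$ therefore has measure at least $3/4$, and contains a point within distance $r_x$ of $x$. Lemma \ref{lem:standard}(b) and the Cauchy--Schwarz inequality give $S_s(x,E)\le2^{-k/2}\exp(\theta^2r_x^2/(2\alpha^2s))$. Hence
\[
|S_{2s}(x,A)-\mu(A)|=|S_sf(x)|\le2^{-k/2}+S_s(x,E)\le2\cdot2^{-k/2}\exp\Big(\frac{2\theta^2r_x^2}{\alpha^2t}\Big).
\]
The total variation distance to $\mu$ does not increase with time, and $2^{-k/2}\le\e^{-t/(12t_0)}$. This proves \eqref{TV}.
\end{proof}

\section{Coupling and the stationary measure}\label{sec:coupling}

\subsection{Shifting the noise}

All our kernels are laws of Wiener functionals, and both \eqref{G1} and \eqref{G2} follow by shifting the Brownian path. For \eqref{G2} this is the coupling by change of measure of \cite{atw}. In discrete time, the same interpolation is used in differential privacy \cite{bsa}. For $u\in L^2[0,t]$ we write $\mathcal Iu$ for the path $s\mapsto\int_0^su$.

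\begin{lemma}\label{lem:wiener}
Let $\Psi(x,\omega)\in\R^d$ be continuous in $x\in\R^d$ and in the path $\omega$ on $[0,t]$. Let $P(x,\cdot)$ be the law of $\Psi(x,W)$. Assume the following.
\begin{itemize}
\item[\textup{(i)}] $\|\Psi(x,\omega+\mathcal Iu)-\Psi(x,\omega)\|\le w\|u\|_{L^2}$ for all $x,\omega,u$.
\item[\textup{(ii)}] For all $x,y$ there is a progressively measurable $u$ such that, almost surely, $\|u\|_{L^2}\le\theta\|x-y\|/w$ and $\Psi(x,W+\mathcal Iu)=\Psi(y,W)$.
\end{itemize}
Then $P$ is of Gaussian type, with width $w$ and distortion $\theta$.
\end{lemma}

\begin{proof}
Borell's inequality \cite{borell} states that if a set $E$ of paths has Wiener measure $\Phi(z)$, then $E+\{\mathcal Iu:\|u\|_{L^2}\le\delta\}$ has inner measure at least $\Phi(z+\delta)$. Taking $E=\{\Psi(x,\cdot)\in A\}$ and $\delta=r/w$, we get \eqref{G1} from (i).

Let $\ell=\theta\|x-y\|/w$, and let $u$ be as in (ii). Extend $u$ to $(t,t+1]$ by an $\mathcal F_t$-measurable constant, so that $\int_0^{t+1}\|u\|^2=\ell^2$ exactly. Put $N=-\int_0^{t+1}\langle u,\dd W\rangle$. Then $\E(\e^{\lambda N})=\e^{\lambda^2\ell^2/2}$ for all $\lambda$, so $N$ has the law of $\ell Z$. By Girsanov's theorem, $W+\mathcal Iu$ is a Brownian motion under $\e^{N-\ell^2/2}\,\pee$. With $E=\{\Psi(y,W)\in A\}$, we obtain
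\[
P(x,A)=\E\big(\e^{N-\ell^2/2}\1_E\big),\qquad P(y,A)=\pee(E).
\]
Among events of probability $\Phi(z)$, the expectation is largest for $\{N>-\ell z\}$, where it equals $\Phi(z+\ell)$. This is \eqref{G2}, with $x$ and $y$ exchanged.
\end{proof}

\begin{proposition}\label{prop:verify}
For the Euclidean distance, the following kernels are of Gaussian type.
\begin{itemize}
\item[\textup{(a)}] $S_t$ for $t>0$, if \eqref{sde} has bounded rate $M$ and satisfies \textup{(N1)}. The width is $M\|\sigma\|\sqrt t$ and the distortion is $M^2\|\sigma\|\|\sigma^{-1}\|$.
\item[\textup{(b)}] $S_t$ for $t=1,2,\dots$, if \eqref{sde} has bounded rate $M$ and satisfies \textup{(N2)}. The width is $M\|\sigma\|\sqrt t$ and the distortion depends only on $M,B,\sigma,\lip(g)$.
\item[\textup{(c)}] The transition kernel over any time interval of length $t$ in Theorem \ref{thm:time}, and the $k$-step kernel of \eqref{chain}, with $t=k\eta$. These are non-expanding, with width $\sqrt{2t}$ and distortion $1$.
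\end{itemize}
\end{proposition}

\begin{proof}
The noise being additive, the equation can be solved for every continuous driving path $\omega$. The one-sided Lipschitz bound prevents explosion. Let $\psi_{s,t}(x,\omega)$ be the value at time $t$ of the solution equal to $x$ at time $s$. It is continuous in $(x,\omega)$, and Wiener measure has full support. Therefore
\begin{equation}\label{flow}
\|\psi_{s,t}(x,\omega)-\psi_{s,t}(y,\omega)\|\le M\|x-y\|\quad\text{for all }\omega\text{ and all }s\le t.
\end{equation}
For a time-dependent monotone drift, \eqref{flow} holds with $M=1$. The proof of (a) below applies to it without change, which gives the first case of (c). We check (i) and (ii) for $\Psi=\psi_{0,t}$.

\smallskip
{\em Condition \textup{(i)}.} Let $y_s=\psi_{0,s}(x,\omega+\mathcal Iu)$ and $z_s=\psi_{s,t}(y_s,\omega)$. For $s<s'$, \eqref{flow} and Gronwall's lemma give
\[
\|z_{s'}-z_s\|\le M\|y_{s'}-\psi_{s,s'}(y_s,\omega)\|\le M\e^{L(s'-s)}\|\sigma\|\int_s^{s'}\|u\|.
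\]
We sum over a partition of $[0,t]$ and let its mesh tend to zero. This yields $\|z_t-z_0\|\le M\|\sigma\|\sqrt t\,\|u\|_{L^2}$, which is (i).

\smallskip
{\em Condition \textup{(ii)} under \textup{(N1)}.} Let $x_s=x+(s/t)(y-x)$ and $Y_s=\psi_{0,s}(x_s,W)$. Then $Y_0=x$ and $Y_t=\Psi(y,W)$. By \eqref{flow},
\[
\|Y_{s'}-\psi_{s,s'}(Y_s,W)\|=\|\psi_{0,s'}(x_{s'},W)-\psi_{0,s'}(x_s,W)\|\le\frac{M\|x-y\|}t\,(s'-s).
\]
Summing again over fine partitions, we see that the adapted process
\[
U_s=Y_s-x-\int_0^sb(Y_v)\dd v-\sigma W_s
\]
is Lipschitz in $s$, with constant $M\|x-y\|/t$. Put $u=\sigma^{-1}\dot U$. Then $Y$ is the solution started at $x$ and driven by $W+\mathcal Iu$, and $\|u\|_{L^2}\le M\|\sigma^{-1}\|\|x-y\|/\sqrt t$. This proves (a).

\smallskip
{\em Condition \textup{(ii)} under \textup{(N2)}.} By Kalman's condition, for $\delta\in\R^d$ there is a control $v^\delta\in L^2[0,1]$, linear in $\delta$, such that the solution of
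\[
\dot\xi=B\xi+\sigma v^\delta,\qquad\xi_0=\delta
\]
satisfies $\xi_1=0$. Call this solution $\xi^\delta$. By linearity, $\|v^\delta\|_{L^2}+\lip(g)\|\xi^\delta\|_{L^2}\le N\|\delta\|$ for some $N=N(B,\sigma,\lip(g))$.

For integer $t$ let $x_j=x+(j/t)(y-x)$ and $\delta_j=X_j^{x_j}-X_j^{x_{j+1}}$, so that $\|\delta_j\|\le M\|x-y\|/t$. For $s\in[j,j+1]$ put
\[
Y_s=X_s^{x_{j+1}}+\xi^{\delta_j}_{s-j},\qquad u_s=v^{\delta_j}_{s-j}+g(X_s^{x_{j+1}})-g(Y_s).
\]
The process $Y$ is continuous and adapted, with $Y_0=x$ and $Y_t=X^y_t$. It solves $\dd Y=b(Y)\dd s+\sigma(\dd W+u\dd s)$. Moreover $\|u\|_{L^2}^2\le N^2\sum_j\|\delta_j\|^2\le N^2M^2\|x-y\|^2/t$. This proves (b).

\smallskip
{\em The chain \eqref{chain}.} We realize its noise as $\sqrt2(W_{(j+1)\eta}-W_{j\eta})$. Since $T$ is $1$-Lipschitz, the kernel is non-expanding, and a shift by $\mathcal Iu$ moves $X_k$ by at most $\sqrt2\int_0^t\|u\|$. This gives (i). For (ii), let $x_j=x+(j/k)(y-x)$ and take
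\[
u_s=\frac{T(X_j^{x_{j+1}})-T(X_j^{x_j})}{\sqrt2\,\eta}\qquad\text{for }s\in(j\eta,(j+1)\eta].
\]
By induction, the shifted chain started at $x$ equals $X_j^{x_j}$ at step $j$. Finally, $\|u\|_{L^2}\le\|x-y\|/\sqrt{2t}$.
\end{proof}

\subsection{Proofs of the stationary theorems}

We first note two consequences of Theorem \ref{thm:general}. Let $p_\theta=\log(1/\epsilon_\theta)$. Taking $p=p_\theta$ in \eqref{iso} gives
\begin{equation}\label{cheeger}
\caK_\mu(r)\le\epsilon_\theta\quad\Longrightarrow\quad h(\mu)^{-1}\le C_\theta\,(r+\alpha\sqrt\tau).
\end{equation}
Next, suppose that $\caK_\mu(r)\le2\e^{-r^2/(8D)}$ for all $r$. Given a set $A$, apply \eqref{iso} with $p=\max\{p_\theta,\log(1/q)\}$ and $r=(4\sqrt D+\alpha\sqrt\tau)\sqrt p$. Since $\log(1/q)\ge\log2$, we get
\begin{equation}\label{gauss}
G(\mu)\le C_\theta\,(D+\alpha^2\tau).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
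By Proposition \ref{prop:verify}(c), Theorem \ref{thm:general} applies with $\tau=0$, $\alpha=\sqrt2$ and $\theta=1$. This gives part 1.

By \eqref{cheeger}, $h(\mu)^{-1}\le C\,R(\mu)<\infty$, which closes the first chain in \eqref{chains}. By \eqref{L2}, $\trel\le\CP(\mu)/2$. If $f$ is bounded and $1$-Lipschitz, Lemma \ref{lem:standard}(a) gives
\begin{equation}\label{vardec}
\Var_\mu(f)=\mu\big(S_t(f^2)-(S_tf)^2\big)+\Var_\mu(S_tf)\le2t+\Var_\mu(S_tf).
\end{equation}
Hence $\caV(\mu)\le4\trel$, and part 2 is proved.

Part 3 follows from \eqref{tails}, \eqref{gauss} and \eqref{chains}. Part 4 is \eqref{TV} with $t_0=3\CP(\mu)/2$; for $t<2t_0$ its right-hand side exceeds $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We change the metric so that the flow becomes non-expanding. Let
\[
d'(x,y)=\sup_{t\ge0,\ \omega}\|\psi_{0,t}(x,\omega)-\psi_{0,t}(y,\omega)\|,
\]
and let $d_*(x,y)$ be the infimum of the $d'$-lengths of paths from $x$ to $y$. By \eqref{flow},
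\[
\|x-y\|\le d'(x,y)\le d_*(x,y)\le M\|x-y\|.
\]
So $(\R^d,d_*)$ is a complete separable length space. Driving paths can be concatenated, hence each map $\psi_{0,t}(\cdot,\omega)$ is $1$-Lipschitz for $d'$, and then for $d_*$. Thus $S_t$ is non-expanding for $d_*$.

A kernel of Euclidean width $w$ and distortion $\theta$ has width $Mw$ and distortion $M\theta$ for $d_*$. By Proposition \ref{prop:verify}, Theorem \ref{thm:general} therefore applies on $(\R^d,d_*)$, with $\tau=0$ under (N1) and $\tau=1$ under (N2). Under (N1) the distortion is $M^3\|\sigma\|\|\sigma^{-1}\|$.

The concentration function for $d_*$ at $Mr$ is at most the Euclidean one at $r$. The boundary measure for $d_*$ is at most the Euclidean one. Since $\caK_\mu(r)\to0$, \eqref{cheeger} gives $h(\mu)>0$. The quantitative bounds follow from \eqref{tails}, \eqref{cheeger} and \eqref{gauss}. Finally $\CP(\mu)<\infty$, and Proposition \ref{prop:conv}, for the Euclidean distance, gives exponential convergence along $\T$. This extends to all times because both distances to $\mu$ are non-increasing.
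\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Here $\tau=\eta$, $\alpha=\sqrt2$ and $\theta=1$. By \eqref{cheeger} and \eqref{gauss}, $h(\mu)^{-1}\le C(R(\mu)+\sqrt\eta)$ and $G(\mu)\le C(D(\mu)+\eta)$. Now $\mu$ is the convolution of a probability measure with $\mathcal N(0,2\eta I_d)$. So its first coordinate has a density bounded by $(4\pi\eta)^{-1/2}$, and variance at least $2\eta$. Testing on a half-space of measure $1/2$ gives $R(\mu)\ge0.49\sqrt{4\pi\eta}$. Testing GCB on small multiples of that coordinate gives $D(\mu)\ge\eta$. The terms in $\eta$ can thus be absorbed.
\end{proof}

\section{Evolution of the isoperimetric constants}\label{sec:time}

Away from stationarity, the iteration of Lemma \ref{lem:drift} runs backwards in time and stops near time zero. There the Cheeger constant of the initial law takes over.

\begin{proof}[Proof of Theorem \ref{thm:time}]
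Let $S_{s,s'}$ be the transition kernel from time $s$ to time $s'$. By Proposition \ref{prop:verify}(c) it is non-expanding, with width $\sqrt{2(s'-s)}$ and distortion $1$. Fix a finite $r>1/h(\mu_0)+\sup_{s\le t}R(\mu_s)$; if there is none, the first claim is trivial. We must show that $h(\mu_t)\ge c/r$.

\smallskip
{\em Short times.} For $0<s\le2r^2$, apply Lemma \ref{lem:iso}(b) to $\nu=\mu_0$ and $P=S_{0,s}$. This gives $h(\mu_s)\ge c_1/r$ for a universal $c_1\in(0,1]$, and the same bound holds at $s=0$. Put $\lambda=c_1/(2r)$ and
\[
\Lambda_s=\sup\big\{\mu_s(\e^{\lambda d_A}):\ \mu_s(A)\ge1/2\big\}.
\]
If $\mu_s(A)\ge1/2$, the function $f=\e^{\lambda(d_A\wedge N)}$ has median $1$ and $|\nabla f|\le\lambda f$. For $s\le2r^2$, \eqref{coarea} then gives $\mu_s(f)-1\le\mu_s(f)/2$. Letting $N\to\infty$, we find $\Lambda_s\le2$.

\smallskip
{\em Exponential tails up to time $t$.} For $2r^2\le s\le t$, apply Lemma \ref{lem:drift} to $P=S_{s-2r^2,s}$ and $\nu=\mu_{s-2r^2}$. The parameters are $w=2r$, $m=2$ and $\rho=4r$, and the hypothesis holds since $\caK_{\mu_s}(r)\le1/100$. Integrating \eqref{lyap} gives
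\[
\Lambda_s\le\e^{3/2}+\e^{-c_1/2}\,\Lambda_{s-2r^2}.
\]
By induction, $\Lambda_s\le C$ for all $s\le t$. Hence there is a universal $C_1$ such that
\begin{equation}\label{uniftail}
\caK_{\mu_s}(C_1rn)\le\tfrac12\e^{-n}\qquad\text{for all }s\le t,\ n\ge\log2.
\end{equation}

\smallskip
{\em Isoperimetry at time $t$.} Let $q=q_{\mu_t}(A)>0$, $n=\log(1/q)$ and $w=4C_1r\sqrt n$. If $t\ge w^2/2$, apply Lemma \ref{lem:iso}(a) to $P=S_{t-w^2/2,\,t}$ and $\nu=\mu_{t-w^2/2}$, with $u=C_1rn$; this is allowed by \eqref{uniftail}. If $t<w^2/2$, apply Lemma \ref{lem:iso}(b) to $\nu=\mu_0$ and $P=S_{0,t}$, whose width is less than $w$. In both cases $\mu_t^+(A)\ge c\,q/r$.

\smallskip
{\em The Gaussian case.} Let $\mu_0$ be a Dirac mass and $D=\sup_{s\le t}D(\mu_s)$. By \eqref{tails}, $u=\sqrt{24Dn}$ satisfies $\caK_{\mu_s}(u)\le2q^3\le q/2$ for all $s\le t$. We repeat the previous step with $w=4\sqrt{24D}$ and $h(\mu_0)=\infty$. This gives $\mu_t^+(A)\ge c\,q\sqrt{n/D}$.
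\end{proof}

\section{Further applications and examples}\label{sec:appl}

\subsection{Two criteria for the Poincar\'e inequality}

By Theorem \ref{thm:main}, the Poincar\'e constant is decided in the bulk of the stationary measure. As a first consequence, the constant $\kappa$ in \eqref{sde0} can be replaced by a typical value of the local contraction rate. In the reversible case, the bound by the mean of $1/\kappa$ below is due to Veysseire \cite{veysseire}, with constant one.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $b$ be $\mathcal C^1$ and put
\[
\kappa(x)=-\sup_{\|u\|=1}\langle D_xb(x)u,u\rangle\ge0.
\]
There are universal constants $\epsilon_0,C>0$ such that, for every $\kappa_0>0$,
\[
\mu(\kappa<\kappa_0)\le\epsilon_0\quad\Longrightarrow\quad\CP(\mu)\le C/\kappa_0.
\]
In particular, $\CP(\mu)\le C\int\kappa^{-1}\dd\mu$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $\CP\le C_0\caV<\infty$ for a universal $C_0\ge1$. The derivative of $x\mapsto X^x_t$ has norm at most $\exp(-\int_0^t\kappa(X^x_s)\dd s)$, and its difference quotients are bounded by $1$. Let $f$ be bounded and $1$-Lipschitz. Jensen's inequality gives
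\[
|\nabla S_tf|^2(x)\le\E\Big(\e^{-2\int_0^t\kappa(X_s^x)\dd s}\Big)\le\frac1t\int_0^t\E\big(\e^{-2t\kappa(X^x_s)}\big)\dd s.
\]
By stationarity, $\mu(|\nabla S_tf|^2)\le\mu(\e^{-2t\kappa})\le\epsilon_0+\e^{-2t\kappa_0}$. From \eqref{vardec} we deduce
\[
\CP\le C_0\caV\le2C_0t+C_0\,\CP\,\big(\epsilon_0+\e^{-2t\kappa_0}\big).
\]
With $\epsilon_0=1/(4C_0)$ and $t=\log(4C_0)/(2\kappa_0)$, this gives $\CP\le4C_0t$. The last claim follows from Markov's inequality, with $\kappa_0=\epsilon_0/\int\kappa^{-1}\dd\mu$.
\end{proof}

Secondly, an approximation of $\mu$ in the Kantorovich distance $W_1$ is enough to estimate $\CP(\mu)$. For log-concave $\mu$ this goes back to \cite{kls,mil09}.

\begin{corollary}
In the setting of Theorem \ref{thm:main} or Theorem \ref{thm:discrete}, every probability measure $\nu$ with a first moment satisfies
\[
\CP(\mu)\le C\big(\caV(\nu)+W_1(\mu,\nu)^2\big).
\]
In particular, $\CP(\mu)\le C\big(\int\|x-x_*\|\dd\mu(x)\big)^2$ for every $x_*\in\R^d$.
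\end{corollary}

\begin{proof}
Let $\delta=\caV(\nu)^{1/2}+W_1(\mu,\nu)$ and $\mu(A)\ge1/2$. The function $|d_A-\nu(d_A)|$ is $1$-Lipschitz, so its $\mu$-integral is at most $\delta$. Since $d_A$ vanishes on $A$, we get $\nu(d_A)\le2\delta$, and then $\mu(d_A)\le3\delta$. Thus $R(\mu)\le300\,\delta$. For the last claim take $\nu=\delta_{x_*}$.
\end{proof}

\begin{remark}
For log-concave measures, a proof that $\CP$ is bounded by a universal multiple of the top eigenvalue of the covariance has recently been announced \cite{bk}. We do not know whether this holds for stationary measures of monotone drifts. By Theorem \ref{thm:main}, it would suffice to bound $R(\mu)^2$.
\end{remark}

\subsection{Examples}

\paragraph{Example 1: a contracting drift with a bimodal stationary density.}\leavevmode\\
Identify $\R^2$ with $\mathbb C$. Let $\chi$ be smooth, with $\chi(s)=-s$ for $s\le-1$ and $\chi(s)=0$ for $s\ge0$. Define real functions $u,v$ by $u+iv=\delta z^2\chi(\log|z|)$. Put $J(p_1,p_2)=(p_2,-p_1)$, $U=\|x\|^2/2+u$, and
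\[
b=-\nabla U+\e^{U}J\nabla(v\e^{-U})=-x-(\nabla u-J\nabla v)-v\,J\nabla U.
\]
The field $\e^{-U}(b+\nabla U)$ is divergence free. Hence the density proportional to $\e^{-U}$ is stationary for $\sigma=\sqrt2\,I_2$.

In complex notation, $\nabla u-J\nabla v=\delta z^2\chi'(\log|z|)/\bar z$, which has Lipschitz constant $O(\delta)$. So does $v\,J\nabla U$: it has compact support, and near the origin $v=O(\delta|z|^2\log(1/|z|))$, while the Hessian of $U$ grows only logarithmically. For small $\delta>0$, $b$ is therefore Lipschitz and satisfies \eqref{sde0} with $\kappa=1/2$. However, for small $x_2\ne0$,
\[
U(0,x_2)=x_2^2\Big(\frac12-\delta\log\frac1{|x_2|}\Big)<U(0).
\]
As $U$ is even, it has at least two global minima. Its Hessian is not even bounded below, so the curvature assumptions of \cite{mil09,mil10} fail.

\paragraph{Example 2: oscillators with saturating friction.}\leavevmode\\
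Let $J$ be an antisymmetric matrix. Let $e_1,\dots,e_k$ be vectors such that the $J^je_i$, $j\ge0$, span $\R^d$. Let $g_1,\dots,g_k:\R\to\R$ be bounded, Lipschitz and non-decreasing, each taking both signs. The drift
\[
b(x)=Jx-\sum_{i=1}^kg_i(\langle e_i,x\rangle)\,e_i
\]
is monotone. We take either an invertible $\sigma$, or the matrix with columns $\sigma_ie_i$, $\sigma_i>0$, which satisfies (N2). The first choice includes \eqref{osc} with $g=\tanh$. In energy coordinates, the second includes a pinned harmonic chain whose two end particles feel a nonlinear friction and noises of different strengths.

A stationary measure exists. Indeed, with constants depending on the model, $s\,g_i(s)\ge c|s|-C$, and $\E\|X^x_s-\e^{sJ}x\|\le C$ for $s\le1$. Moreover $x\mapsto\sum_i\int_0^1|\langle e_i,\e^{sJ}x\rangle|\dd s$ is a norm. It\^o's formula gives $\E\|X_1^x\|^2\le\|x\|^2+C-c\|x\|$, and the Krylov--Bogoliubov argument applies. By Theorem \ref{thm:rate}, the stationary measure satisfies Cheeger's inequality and attracts exponentially fast.

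It does not satisfy GCB. In the stationary regime, $X_1$ is the sum of $\e^JX_0$, an independent non-degenerate Gaussian vector, and a bounded term. So $\ell(\lambda)=\sup_{\|e\|=1}\log\mu(\e^{\lambda\langle e,\cdot\rangle})$ satisfies $\ell(\lambda)\ge\ell(\lambda)+c\lambda^2-C\lambda$, and is infinite for large $\lambda$.

\paragraph{Example 3: the Ginzburg--Landau chain with monotone reservoirs.}\leavevmode\\
The boundary-driven chain studied in \cite[Section 4.4]{ccr} has generator
\[
\sum_{i=1}^{N-1}\Big[(\partial_{i+1}-\partial_i)^2-(x_{i+1}-x_i)(\partial_{i+1}-\partial_i)\Big]+\sum_{i\in\{1,N\}}\Big[b_i(x_i)\partial_i+\frac{\sigma_i^2}2\partial_i^2\Big],
\]
with $\sigma_1,\sigma_N>0$. There the reservoirs are required to make the drift strictly contracting. Assume only that $b_1,b_N$ are locally Lipschitz and non-increasing, and that $b_1+b_N$ takes both signs. The drift is then $-\nabla U$ for a convex $U$ tending to infinity. So it is monotone, and $\langle x,-\nabla U(x)\rangle\le U(0)-U(x)\to-\infty$, which gives a stationary probability measure. The diffusion matrix, reservoirs included, is positive definite. It is not scalar, and the process is in general not reversible. By Theorem \ref{thm:rate}, the steady state satisfies the Cheeger and Poincar\'e inequalities, with constants that may depend on $N$.

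\paragraph{Example 4: the Langevin algorithm.}\leavevmode\\
Let $U$ be convex with $\lip(\nabla U)\le\beta$, and let $0<\eta\le2/\beta$. Then $T(x)=x-\eta\nabla U(x)$ is $1$-Lipschitz, and \eqref{chain} is the unadjusted Langevin algorithm. This chain is in general not reversible, and its stationary law $\mu_\eta$ is not explicit. Altschuler and Talwar \cite{at} proved sub-exponential tail bounds for $\mu_\eta$, and a Poincar\'e inequality for $\mu_\eta$ appears as a hypothesis in \cite{vw}. By Theorem \ref{thm:discrete}, this inequality holds whenever $\mu_\eta$ exists, and $\CP(\mu_\eta)$ is within a universal factor of $\caV(\mu_\eta)$.

\appendix

\section{Proof of Lemma \ref{lem:standard}}\label{app}

\textbf{Statement (a).} Let $F$ be the distribution function of $f$ under $P(x,\cdot)$, and let $g(z)=\inf\{u:F(u)\ge\Phi(z)\}$. Then $f$ has the law of $g(Z)$. The $r$-neighbourhood of $\{f\le u\}$ lies in $\{f\le u+r\}$. So \eqref{G1} gives $F(g(z)+w\delta)\ge\Phi(z+\delta)$ for $\delta>0$, that is, $g(z+\delta)\le g(z)+w\delta$. Hence the non-decreasing function $g$ is $w$-Lipschitz. Both claims now follow from the concentration and Poincar\'e inequalities for the standard normal law.

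\medskip
\noindent\textbf{Statement (b).} Let $\ell=\theta d(x,y)/w$ and $\Gamma=\e^{\ell Z-\ell^2/2}$. By \eqref{G2}, $P(y,\cdot)$ has a density $\varrho$ with respect to $P(x,\cdot)$. For $a>0$ put $A=\{\varrho>a\}$ and $z=\Phi^{-1}(P(x,A))$. Then
\begin{align*}
\int(\varrho-a)_+\dd P(x,\cdot)&=P(y,A)-aP(x,A)\le\Phi(z+\ell)-a\Phi(z)\\
&=\E\big((\Gamma-a)\1_{\{Z>-z\}}\big)\le\E(\Gamma-a)_+\,.
\end{align*}
Integrating over $a>0$ gives $\int\varrho^2\dd P(x,\cdot)\le\E(\Gamma^2)=\e^{\ell^2}$. By the Cauchy--Schwarz inequality,
\[
|Pf(y)-Pf(x)|^2\le\big(\e^{\ell^2}-1\big)\big(P(f^2)(x)-Pf(x)^2\big).
\]
Since $Pf$ is bounded, it is Lipschitz. Letting $y\to x$ gives the gradient bound. \qed

\end{document}
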